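# Causality That the Multivariate Hiemstra–Jones Test Misses at Every Separation, Lag and Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate nonlinear causality test of Bai et al. (2017b) depends on a separation, a threshold, and vectors of lead and lag lengths. We show that it can miss almost perfect causality for all values of these parameters at once. Take any two independent, square-integrable, standardized vector series generated by present and past i.i.d. innovations. Arbitrarily close to them in $L^2$ there is an exponentially $\beta$-mixing pair $(X,Y)$ in which $(X_{t-1},Y_{t-1})$ predicts $X_t$ to any prescribed accuracy, while the past of $X$ does essentially no better than the past innovations did. Yet every probability in the test is exactly what it would be if $X$ and $Y$ were independent. A second construction shows that comparing three windows at a time, as the Diks–Panchenko statistic does, still cannot identify causality, for any prescribed bound on the lead length. For finite-valued mixing series and given lengths, four windows suffice.

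**Keywords:** nonlinear Granger causality, Hiemstra–Jones test, multivariate, identification

## 1. Introduction

In the sense of Granger (1969), one series causes another if its past improves the forecast of the other. Baek and Brock (1992) and Hiemstra and Jones (1994) turned this into a nonparametric procedure, the HJ test. It asks whether two stretches of $X$ with close pasts are more likely to stay close when the matching stretches of $Y$ are also close. Bai et al. (2010) carried the test over to vector series.

Bai et al. (2017a) observed that the probabilities involved depend on the separation $l$ between the two stretches. They estimated them for each $l$ and proved a central limit theorem, which Bai et al. (2017b) extended to vector series. The outcome is an infinite family of hypotheses, and the two papers advise trying several thresholds or separations. The most one could gain along these lines is to use the whole family. We ask what the whole family can miss.

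Earlier examples do not answer this. Diks and Panchenko (2005, 2006) showed that the original HJ relation can fail without causality, and the 2005 paper also found that the test can overlook causality. For the related BDS test (Brock et al., 1996), examples due to Dechert show that correlation integrals can factorize without independence. These results compare independent copies of a window, which corresponds to $l=\infty$. At a finite separation long windows overlap and tie many observations together, so an example must meet infinitely many further constraints.

We construct exponentially mixing series that meet all of them exactly, although the causality is almost perfect. Such series lie arbitrarily close to independent Gaussian white noises, and to independent causal VARMA or GARCH series with i.i.d. innovations and finite variance. When the lead and lag lengths are common to the components, even a link $X_{1,t}=Y_{1,t-1}$ holding with probability $1-\varepsilon$ can be hidden.

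The next improvement, mentioned at the end of Bai et al. (2017b), is the approach of Diks and Panchenko (2006) and Diks and Wolski (2016). Its target is built from three windows. Diks and Fang (2020) showed that this particular target can miss causality. We show that every other combination of the three-window probabilities does too, with all separations, lags and thresholds allowed and the lead bounded in advance.

The closest precedent for this second result is Canonne et al. (2018), who matched third moments of $2\times2$ tables and used a quartic statistic to test conditional independence from i.i.d. samples. The contrast between three and four is theirs. What is new here is one pair of stationary models that agree exactly for all thresholds and all overlapping windows, with no causality in one and almost perfect causality in the other. Our constructions also use the one-time pad (Shannon, 1949).

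Section 2 recalls the test. Section 3 gives the main examples, Section 4 treats three and four windows, and Section 5 concludes. All proofs are in the Appendix.

## 2. The Fixed-Separation Test

Let $(X_t,Y_t)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ be strictly stationary. Fix a threshold $e>0$, lead lengths $M_x=(m_{x_i})$, and lag lengths $L_x=(L_{x_i})$ and $L_y=(L_{y_j})$. All lengths are positive integers, and their maxima are $m_x$, $l_x$ and $l_y$. Each component is measured in units of its population standard deviation. For $t\ne s$ put

$$
\begin{aligned}
A(t,s)&=\{|X_{i,t+u}-X_{i,s+u}|<e\,\mathrm{sd}(X_{i,0})\ \text{ for all } i,\ -L_{x_i}\le u<0\},\\
A^+(t,s)&=\{|X_{i,t+u}-X_{i,s+u}|<e\,\mathrm{sd}(X_{i,0})\ \text{ for all } i,\ -L_{x_i}\le u<m_{x_i}\},\\
B(t,s)&=\{|Y_{j,t+u}-Y_{j,s+u}|<e\,\mathrm{sd}(Y_{j,0})\ \text{ for all } j,\ -L_{y_j}\le u<0\}.
\end{aligned}
$$

At $(t,s)=(0,l)$, the four probabilities of Bai et al. (2017b) are

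$$C_1=P(A^+\cap B),\qquad C_2=P(A\cap B),\qquad C_3=P(A^+),\qquad C_4=P(A),$$

and their hypothesis is

$$H_0:\quad C_1/C_2=C_3/C_4. \tag{1}$$

Let $\hat C_1,\dots,\hat C_4$ be the frequencies of these events among the $n$ available pairs $(t,t+l)$, and let $T_n=\sqrt n\,(\hat C_1/\hat C_2-\hat C_3/\hat C_4)$. Their Theorem 3.1 gives $T_n\to N(0,\sigma^2)$ in distribution when (1) holds, $C_2>0$, and the joint series is strongly mixing with $\sum_k\alpha(k)^c<\infty$ for some $c\in(0,1)$. The test rejects when $|T_n|/\hat\sigma>z_{\alpha/2}$.

Our examples satisfy the stronger relation

$$C_1=C_3\,P(B)>0,\qquad C_2=C_4\,P(B)>0. \tag{2}$$

Under (2), none of the four probabilities changes if $Y$ is replaced by a copy independent of $X$.

We reserve the word causality for the usual notion.

**Definition 2.1.** $Y$ does not Granger cause $X$ at lag length $L\in\{1,2,\dots,\infty\}$ if $(X_s)_{s\ge t}$ is conditionally independent of $(Y_s)_{t-L\le s<t}$ given $(X_s)_{t-L\le s<t}$.

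## 3. Causal Series That Satisfy Every Hypothesis

We begin with a single time point. Fix an integer $q\ge2$, and put $\theta=1/q$ and $N=q^2(q-1)^2+2q-1$. Let $\kappa,\xi,G$ be independent. Here $\kappa$ and $\xi$ are fair signs, and $G$ equals $0$ with probability $\theta$ and is otherwise uniform on $\{1,\dots,N\}$. Write $U=(\kappa,G,\xi)$ and draw a sign $b$ with

$$E(b\mid U)=\mathbf 1\{G\ne0\}\,\big(\theta+(1-\theta)\kappa\xi\big). \tag{3}$$

For large $q$, $b$ almost reveals $\kappa\xi$. Nevertheless, for an independent copy $(U',b')$, the event $U=U'$ says nothing about whether $b=b'$. Table 1 gives exact values.

**Table 1.** The link (3).

| $q$ | $N$ | $P(b=\kappa\xi)$ | $P(b=b')$ | $P(b=b'\mid U=U')$ |
|---|---|---|---|---|
| 2 | 7 | 0.625 | 0.53125 | 0.53125 |
| 5 | 409 | 0.820 | 0.51280 | 0.51280 |
| 10 | 8119 | 0.905 | 0.50405 | 0.50405 |

This cancellation fails once we also condition on a third copy $U''=U$, and overlapping windows impose just such conditions. However, a window can match an overlapping window only if the series repeats itself. We therefore attach random labels to both series and switch the link off near repetitions of the labels. The link is then on at almost all times, and off whenever the test could see it.

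To state the result, let $(\omega_t)$ and $(\omega'_t)$ be independent i.i.d. sequences, uniform on $[0,1]$. A *reference pair* is

$$X^0_t=f(\omega_t,\omega_{t-1},\dots)\in\mathbb R^{n_1},\qquad Y^0_t=f'(\omega'_t,\omega'_{t-1},\dots)\in\mathbb R^{n_2},$$

where $f,f'$ are measurable and every component has variance one. Write $\|Z\|_2=(E|Z|^2)^{1/2}$ and

$$\Delta_h=\|X^0_{t+h}-E(X^0_{t+h}\mid\omega_s,\ s<t)\|_2 .$$

**Definition 3.1.** A bounded stationary pair $(X,Y)$, defined on an extension of the probability space, is an *$(\varepsilon,H)$-perturbation* of $(X^0,Y^0)$ if the following hold.

- **(P1)** It is $\beta$-mixing, and hence strongly mixing, at an exponential rate.
- **(P2)** $\|X_t-X^0_t\|_2<\varepsilon$ and $\|Y_t-Y^0_t\|_2<\varepsilon$.
- **(P3)** For $0\le h<H$ there is a function $\psi_h$ with $\|X_{t+h}-\psi_h(X_{t-1},Y_{t-1})\|_2<\varepsilon$.
- **(P4)** For all $h\ge0$, $\|X_{t+h}-E(X_{t+h}\mid X_s,\ s<t)\|_2>\Delta_h-\varepsilon$.

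If $2\varepsilon\le\Delta_0$, then $Y$ Granger causes $X$ at every lag length, already in mean. For scalar Gaussian white noise $X^0_t=\Phi^{-1}(\omega_t)$ we have $\Delta_h=1$. One lag of $Y$ then lowers the forecast error from above $1-\varepsilon$ to below $\varepsilon$.

**Theorem 3.1.** *For every reference pair, every $\varepsilon>0$ and every integer $H\ge1$, there is an $(\varepsilon,H)$-perturbation that satisfies (2) simultaneously for all $l\ge1$, all $e>0$ and all $M_x,L_x,L_y$. It can be chosen finite-valued, or else so that all its finite-dimensional distributions have $C^\infty$ densities.*

The threshold may be arbitrarily small compared with the perturbation, and the windows may be arbitrarily long compared with $l$. Letting $l\to\infty$ gives the relation for independent windows, so the original HJ hypothesis holds as well. The limit theorem recalled in Section 2 now gives the following.

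**Corollary 3.1.** *For the pair in Theorem 3.1 and any fixed $l,e,M_x,L_x,L_y$, we have $T_n\to N(0,\sigma^2)$ in distribution. If $\sigma>0$ and $\hat\sigma$ is consistent, the power of the test tends to its level.*

In the finite-valued version, standardizing by sample standard deviations changes nothing for all but finitely many $e$, because the indicators then coincide for all large samples.

For finite-valued series, the strength of the hidden causality cannot be pushed further.

**Proposition 3.1.** *Let $(X,Y)$ be finite-valued, stationary and strongly mixing, and let $X_t$ be almost surely a function of the last $L<\infty$ values of $(X,Y)$. Suppose (1) holds with all leads $1$ and all lags $L$, for all small $e$ and all large $l$. Then $X_t$ is almost surely a function of its own last $L$ values.*

In Theorem 3.1 the information travels in the fine digits of the observations. If the lengths are common to the components, as in the simulations of Bai et al. (2017b), the link can instead be linear and of full size.

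**Theorem 3.2.** *For every $\varepsilon>0$ there are dimensions $n_1,n_2$ and a stationary, exponentially $\beta$-mixing pair with nonconstant $\pm1$ components such that*

$$E(X_t\mid X_s,\ s<t)=0,\qquad P(X_{1,t}=Y_{1,t-1})>1-\varepsilon,$$

*and (2) holds for all $l\ge1$ and all $e>0$ whenever each of the vectors $M_x,L_x,L_y$ has equal entries.*

## 4. Three Windows Are Not Enough

**Definition 4.1.** For distinct times $t_1,\dots,t_k$ and given $e,M_x,L_x,L_y$, the *$k$-window law* is the joint law of the indicators of $A(t_i,t_j)$, $A^+(t_i,t_j)$ and $B(t_i,t_j)$, $1\le i<j\le k$. We abbreviate these events to $A_{ij}$, $A^+_{ij}$ and $B_{ij}$.

The test of Section 2 concerns $k=2$.

**Theorem 4.1.** *For every reference pair, every $\varepsilon>0$ and every integer $H\ge1$, there are an $(\varepsilon,H)$-perturbation $(X,Y)$ and a series $Y^*$ with the same law as $Y$ such that:*

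1. *$(X,Y^*)$ is stationary and satisfies (P1) and (P2);*
2. *$Y^*$ does not Granger cause $X$ at any lag length $L\le\infty$;*
3. *$(X,Y)$ and $(X,Y^*)$ have the same three-window laws for all distinct $t_1,t_2,t_3$, all $e>0$, all $L_x,L_y$, and all $M_x$ with $m_x\le H$.*

*Both pairs can be chosen finite-valued, or else with $C^\infty$ finite-dimensional densities.*

Thus any restriction on these laws that follows from non-causality also holds for an almost perfectly causal pair. For example, the Diks–Panchenko statistic is a multiple of the average, over triples of times, of

$$\mathbf 1(A^+_{12}\cap B_{12}\cap A_{13})-\mathbf 1(A_{12}\cap B_{12}\cap A^+_{13}).$$

For leads at most $H$, it has the same expectation under the two models at every sample size and every bandwidth.

The quartic identity used by Canonne et al. (2018) shows that the theorem does not extend to four windows.

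**Proposition 4.1.** *For a finite-valued, stationary, strongly mixing pair and given $M_x,L_x,L_y$, the four-window laws determine whether the lead vector of $X$ is conditionally independent of the lag vector of $Y$ given the lag vector of $X$.*

## 5. Conclusion and Remarks

Under the mixing assumption of Bai et al. (2017b), the probabilities $C_1,\dots,C_4$ cannot separate independence from almost perfect causality, even when they are known for all parameter values. Exponential mixing and smooth densities do not help, and neither does replacing (1) by another relation among the same probabilities. For finite-valued mixing series with given leads and a common finite lag length, the least number of windows that identifies causality is four.

Our examples have unbounded memory, since they react to repetitions of every length. We make no claim about Markov or finitely dependent series. Theorem 4.1 requires a bound on the lead that is fixed in advance, whereas Theorem 3.1 does not.

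## Appendix

### A1: Two links

A *link* is a finite-valued vector $U=(K,G,\xi)$ together with a function $\mu(U)\in[-1,1]$, such that

- $\xi$ is a fair sign independent of $(K,G)$;
- $K$ determines a sign $\kappa$;
- $E(\mu\mid\xi)=E\mu$.

Its *signal* is a sign $b$ with $E(b\mid U)=\mu(U)$. Its *error* is $P(b\ne\kappa\xi)=\{1-E(\mu\kappa\xi)\}/2$.

**Lemma A1.** *Formula (3), with $K=\kappa$, defines a link with error less than $1/q$. For two independent copies, $b-b'$ is independent of the event $\{K=K'\}$, and it is independent of the event $\{U=U'\}$.*

*Proof.* We have $E(\mu\mid\xi)=E(\mu\mid\kappa)=\theta(1-\theta)$ and $E(\mu\kappa\xi)=(1-\theta)^2$. This gives the error bound and shows that $(b,b')$ is independent of $(K,K')$.

With or without conditioning on $U=U'$, the variable $b-b'\in\{0,\pm2\}$ is symmetric, so its law is fixed by the mean of $bb'$. Given $U=U'$, the signs $\kappa,\xi$ remain fair and independent of each other and of $G$, and

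$$P(G\ne0\mid U=U')=\frac{(q-1)^2}{N+(q-1)^2}=\frac{(q-1)^2}{q^2\{1+(q-1)^2\}}.$$

Multiplying by $\theta^2+(1-\theta)^2=\{1+(q-1)^2\}/q^2$ gives $E(bb'\mid U=U')=(q-1)^2/q^4=E(bb')$. ∎

**Lemma A2.** *There are links $(U,\mu)$ and $(U,\mu^*)$ with $E\mu=E\mu^*=0$, such that $\mu$ has arbitrarily small error, $\mu^*$ depends only on $K$, and the following holds. Let $U_1,U_2,U_3$ be independent copies of $U$, let $\mathcal E$ be any intersection of events $\{K_i=K_j\}$ and $\{U_i=U_j\}$, and let $\Lambda\subset\{1,2,3\}$. Then*

$$E\Big[\mathbf 1_{\mathcal E}\prod_{i\in\Lambda}\mu(U_i)\Big]=E\Big[\mathbf 1_{\mathcal E}\prod_{i\in\Lambda}\mu^*(U_i)\Big].$$

*Proof.* Fix $0<\theta\le1/20$ and let $N$ be large. Take $K=(\kappa,\tau)$, where $\tau$ is uniform on $\{0,1\}$, the signs $\kappa,\xi$ are fair, and $\kappa$, $\xi$, $(\tau,G)$ are independent.

Given $\tau=1$, let $G$ be uniform on $N$ *light* values. Given $\tau=0$, let it take two *heavy* values with probabilities $p_1=\theta$ and $p_2=2\theta$, and $N$ light values with probability $(1-3\theta)/N$ each. Write $p=p(\tau,G)$ for the conditional probability, given $\tau$, of the observed value of $G$. We seek

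$$\mu=\kappa(a+c\xi),\qquad \mu^*=\kappa a^*_\tau,$$

where $a$ and $c$ are functions of $(\tau,G)$. Both have conditional mean zero given $\xi$. Put $\bar a_\tau=E(a\mid\tau)$.

Join two indices when $\mathcal E$ imposes an equality between them. Reversing $\kappa$ throughout a connected component preserves both $\mathcal E$ and the law. So both sides vanish if a component contains an odd number of elements of $\Lambda$. Apart from $\Lambda=\emptyset$, this leaves, after relabeling, $\Lambda=\{1,2\}$ inside one component.

Now $K$ is uniform on four values, and the observed value of $U$ has probability $p/8$. Up to a factor that does not depend on $\mu$, the left side is therefore

- $E\bar a_\tau^2$, if no equality of the $U_i$ is imposed;
- $E(pa\bar a_\tau)$, if the only one is $U_1=U_3$ or $U_2=U_3$;
- $E\{p(a^2+c^2)\}$, if the only one is $U_1=U_2$;
- $E\{p^2(a^2+c^2)\}$, if $U_1=U_2=U_3$ is imposed.

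It thus suffices to solve

$$E\bar a_\tau^2=E(a^*_\tau)^2,\qquad E(pa\bar a_\tau)=E\{p(a^*_\tau)^2\},\qquad E\{p^k(a^2+c^2)\}=E\{p^k(a^*_\tau)^2\}\quad(k=1,2). \tag{A.1}$$

Set $a^*_0=4\theta$ and $a^*_1=3\theta$. On all light values set $c=1-6\theta$, and for $\tau=1$ set $a=0$. For $\tau=0$, let $a=a'$ on the heavy values and $a=a''$ on the light values. The first two equations of (A.1) hold if

$$3\theta a'+(1-3\theta)a''=5\theta,\qquad 5\theta(p_1^2+p_2^2)a'+O(N^{-1})\,a''=16\theta^2(p_1^2+p_2^2)+O(N^{-1}).$$

Here the first relation says $\bar a_0=5\theta$, and the $O(N^{-1})$ terms are known constants contributed by the light values. This linear system has a nonsingular limit as $N\to\infty$. Its solution satisfies

$$a'\to\frac{16\theta}5,\qquad a''\to\frac{5\theta-48\theta^2/5}{1-3\theta}\in(0,6\theta).$$

Let $c_1,c_2$ be the values of $c$ at the heavy points. The last two equations of (A.1) read

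$$\sum_{i=1}^2p_i^{k+1}\big\{(a')^2+c_i^2-16\theta^2\big\}=O(N^{-1}),\qquad k=1,2,$$

with right sides already determined. Since $p_1\ne p_2$, they have a unique solution $(c_1^2,c_2^2)$, and $c_i^2\to144\theta^2/25$. For large $N$ we may therefore take $c_i>0$, and then $|a|+|c|\le1$ everywhere. Finally, $E(\mu\kappa\xi)=Ec\ge1-9\theta$, so the error is at most $9\theta/2$. ∎

### A2: Switching a link off near repetitions

Intervals below are intervals of integers. Let $(V_u)$ be i.i.d. and uniform on $Q\ge2$ labels. A *repetition of length $n$* is a pair of distinct, possibly overlapping, intervals of length $n$ on which $V$ spells the same word.

Put $S_u=0$ if, for some $n\ge1$, an interval of length $4n$ contains both $u$ and a repetition of length $n$. Otherwise put $S_u=1$.

A given pair of intervals is a repetition with probability $Q^{-n}$, as one sees by revealing the labels from left to right. For given $n$ and $u$, the event in the definition therefore has probability at most $64n^2Q^{-n}$. It depends only on the $V_v$ with $|v-u|<4n$. In particular,

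$$P(S_0=0)\le\sum_{n\ge1}64n^2Q^{-n}\longrightarrow0\qquad(Q\to\infty). \tag{A.2}$$

Let $(W,R)$ be an independent copy of $(V,S)$. Call the site $u$ *on* if $S_uR_u=1$, and *off* otherwise.

Fix a link and an integer $d\ge1$. At each site $u$ take independent copies $U_{u,1},\dots,U_{u,d}$ of $U$, and write $U_u,K_u,G_u,\kappa_u,\xi_u$ for the resulting vectors. We take $\xi_u$ to be the first $d$ binary digits of $\omega_u$, written as signs, and define $\zeta_u$ from $\omega'_u$ in the same way. Let the $\rho_{u,k}$ be i.i.d. and uniform on $[-1,1]$. The sequences $\omega,\omega',(K,G),V,W,\rho$ are independent. Define

$$b_{u,k}=\operatorname{sign}(\mu_{u,k}-\rho_{u,k}),\qquad
\mu_{u,k}=\begin{cases}\mu(U_{u,k}),&u\text{ on},\\ E\mu,&u\text{ off}.\end{cases}$$

Given $(V,W,\xi,\zeta)$, the signs $b_{u,k}$ are independent. Each has mean $E\mu$, because $E(\mu\mid\xi)=E\mu$. Hence

$$\text{the sequences }V,\ W,\ \xi,\ \zeta,\ b\text{ are independent, and the }b_{u,k}\text{ are i.i.d.} \tag{A.3}$$

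Put $\mathcal G=\sigma(V,W,\zeta)$. Given $\mathcal G$, the pairs $(U_{u,k},b_{u,k})$ are independent. For finite intervals $I'\subset I$, define

$$\mathcal A(t,s;I,I')=\{(V,S,K)_{t+u}=(V,S,K)_{s+u}\text{ for }u\in I,\quad U_{t+u}=U_{s+u}\text{ for }u\in I'\}.$$

**Lemma A3.** *Use the link of Lemma A1. Let $l\ge1$, and let $I,J$ be nonempty finite intervals whose union is an interval. Let $\mathcal B$ be an event determined by $W$, $\zeta$ and $(b_u-b_{u+l})_{u\in J}$, on which $(W,R)_u=(W,R)_{u+l}$ for all $u\in J$. Then $\mathcal A=\mathcal A(0,l;I,I')$ and $\mathcal B$ are independent.*

*Proof.* The probability $P(\mathcal A\mid\mathcal G)$ is a function of $V$. By (A.3), $P(\mathcal B\mid\mathcal G)$ is a function of $(W,\zeta)$. So it suffices to prove independence given $\mathcal G$. We may assume that $(V,S)$ agrees at $u$ and $u+l$ for $u\in I$, and that $(W,R)$ does so for $u\in J$, since otherwise one of the events is conditionally null. Let $n=\max(|I|,|J|)$, so that $|I\cup J|\le2n$.

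Suppose $l<2n$. Then $I\cup J$ and its translate by $l$ lie in one interval of length $4n$. That interval contains a repetition of length $n$ of $V$ or of $W$, so all its sites are off. The signals there are conditionally independent of all the $U_u$, which proves the claim.

Suppose $l\ge2n$. Then the pairs $\{u,u+l\}$, $u\in I\cup J$, are disjoint. On each pair and in each coordinate $k$, the event $\mathcal A$ requires equality of $U$, equality of $K$, or nothing. The event $\mathcal B$ uses at most the difference $b_{u,k}-b_{u+l,k}$.

Both events involve the pair only if $u\in I\cap J$. In that case $S$ and $R$ both agree at the two sites, so the sites are both on or both off. The required equality is then independent of the difference, by Lemma A1 in the first case and by construction in the second. Conditional independence across pairs and coordinates finishes the proof. ∎

**Lemma A4.** *Build $b$ and $b^*$ from the two links of Lemma A2, using the same underlying variables. Let $t_1,t_2,t_3$ be distinct, and let $I_*\subset I$ be intervals with $|I_*|=n\ge1$ and $|I|\le2n$. Let $\mathcal A$ be an intersection of events $\mathcal A(t_i,t_j;I_{ij},I'_{ij})$ with $I_*\subset I_{ij}\subset I$. Then $(\mathbf 1_{\mathcal A},W,\zeta,b)$ and $(\mathbf 1_{\mathcal A},W,\zeta,b^*)$ have the same law.*

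*Proof.* By (A.3), $(W,\zeta,b)$ and $(W,\zeta,b^*)$ have the same law. Products of signs span all functions of finitely many signs. It therefore suffices to show, for each finite set $\Lambda$ of indices $(u,k)$, that

$$E\Big[\mathbf 1_{\mathcal A}\prod_\Lambda b_{u,k}\,\Big|\,\mathcal G\Big]=E\Big[\mathbf 1_{\mathcal A}\prod_\Lambda\mu_{u,k}\,\Big|\,\mathcal G\Big] \tag{A.4}$$

is unchanged when $\mu$ is replaced by $\mu^*$. Both versions vanish if the conditions of $\mathcal A$ on $(V,S)$ fail, or if $\Lambda$ involves an off site. Exclude these cases.

Join two sites by an edge when $\mathcal A$ compares them. Call $i$ *active* if $t_i$ appears in the definition of $\mathcal A$. Any two pairs from $\{1,2,3\}$ meet, so $V$ spells the same word on $t_i+I_*$ for all active $i$.

If the active windows $t_i+I$ are pairwise disjoint, every connected component has at most three sites.

Suppose instead that two active windows intersect. Their union is an interval of length less than $4n$ containing a repetition of length $n$, so $S=0$ on both windows. Every edge has an endpoint in one of these two windows, and $S$ agrees at the two ends of an edge. Hence every on site is isolated.

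In either case, each component that meets $\Lambda$ has at most three sites. The right side of (A.4) factorizes over components and coordinates. Lemma A2 applies to the factors that meet $\Lambda$, and the other factors do not involve $\mu$. ∎

### A3: Passing to real-valued series

Fix a reference pair, $\varepsilon$ and $H$. The construction below works with the link of Lemma A1 or the link $\mu$ of Lemma A2. The choices are made in the order given.

**Step 1: finite approximation.** Take $d=r\ge H$. Let $\tilde X_t$ be $E(X^0_t\mid\xi_{t-r},\dots,\xi_t)$, with each component rescaled to variance one. Define $\tilde Y_t$ from $Y^0_t$ and $\zeta$ in the same way. By martingale convergence, for large $r$ both are within $\varepsilon/4$ of the reference series in $L^2$.

**Step 2: the link and the labels.** Choose a link with error $\gamma$, and choose $Q$, so that

$$2\max|\tilde X_0|\,\{r^2\gamma+2rP(S_0=0)\}^{1/2}<\varepsilon/2. \tag{A.5}$$

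This is possible by (A.2). Define the finite-valued states

$$\mathsf x_t=\big((V,S,K)_{t-r},\dots,(V,S,K)_{t+r};\ U_{t-r},\dots,U_t\big),$$
$$\mathsf y_t=\big((W,R)_{t-r},\dots,(W,R)_{t+r};\ \zeta_{t-r},\dots,\zeta_t\big).$$

**Step 3: separating the distances.** Let $D_X$ be the finite set of nonzero distances between two values of the same component of $\tilde X$. View a function $g$ on the support of $\mathsf y_0$ as a vector. For distinct states $y,y'$ and $v\in D_X\cup\{0\}$, the polynomial

$$\{g(y)-g(y')\}^2-v^2\operatorname{Var}g(\mathsf y_0)$$

is not identically zero. This is clear for $v=0$, and for $v>0$ one evaluates it at the indicator of a third state.

Move each component of $\tilde Y_t$, as a function of $\mathsf y_t$, slightly off these finitely many zero sets, and rescale it to variance one. Keep the name $\tilde Y$. Then $\|\tilde Y_t-Y^0_t\|_2<\varepsilon/2$, and each $\tilde Y_{j,t}$ is an injective function of $\mathsf y_t$. Moreover, the set $D_Y$ of nonzero distances for $\tilde Y$ is disjoint from $D_X$.

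Choose $\eta\in(0,1/6]$ so small that

$$\Gamma_X=\bigcup_{v\in D_X}[(1-3\eta)v,(1+3\eta)v]$$

is disjoint from the set $\Gamma_Y$ defined in the same way from $D_Y$.

**Step 4: the observed series.** Let $\phi$ be an injective integer-valued function of $\mathsf x_t$. Let $\lambda$ be a linear form whose coefficients are distinct powers of two, so that it is injective on vectors of signs. Put

$$X_{i,t}=\tilde X_{i,t}+\delta\,\phi(\mathsf x_t)+\delta^3\chi_{i,t},\qquad
Y_{j,t}=\tilde Y_{j,t}+\delta^2\lambda(b_{t-r},\dots,b_{t+r})+\delta^3\chi'_{j,t}. \tag{A.6}$$

For the finite-valued version take $\chi=\chi'=0$. For the smooth version take them i.i.d., independent of everything else, with a $C^\infty$ density supported in $[0,1]$. Every finite-dimensional law is then a finite mixture of translates of a smooth density.

We have $|X_{i,t}-\tilde X_{i,t}|\le C\delta$ and $|Y_{j,t}-\tilde Y_{j,t}|\le C\delta^2$, where $C$ does not depend on $\delta\le1$. For small $\delta$, it follows that:

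- (P2) holds, and all standard deviations lie in $[1-\eta,1+\eta]$;
- distinct states $\mathsf x_t$ give values of $X_{i,t}$ at least $\delta/2$ apart, so $X_t$ determines $\mathsf x_t$;
- $Y_t$ determines $\mathsf y_t$ and $b_{t-r},\dots,b_{t+r}$.

**Lemma A5.** *For all small $\delta$, the pair (A.6) is an $(\varepsilon,H)$-perturbation, and every $e>0$ falls under one of the following cases.*

*(a) $e>\delta^{3/2}$ and $e\notin\Gamma_Y$. Then the events $B$ are unchanged if $Y$ is replaced by $\tilde Y$, with the same thresholds.*

*(b) $e\in\Gamma_Y$. Then the events $A$ and $A^+$ are determined by $\xi$.*

*(c) $e\le\delta^{3/2}$. Then $A^+(t,s)$ is the intersection of an event determined by $\chi$ with*

$$\mathcal A\big(t,s;\,[-l_x-r,\ m_x-1+r],\ [-l_x-r,\ m_x-1]\big).$$

*The same holds for $A(t,s)$ with $m_x$ replaced by $0$. With $J=[-l_y-r,\ r-1]$, the event $B(t,s)$ is determined by $W,\zeta,\chi'$ and $(b_{t+u}-b_{s+u})_{u\in J}$. It forces $(W,R)_{t+u}=(W,R)_{s+u}$ for all $u\in J$.*

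*Proof.* *Property (P1).* For $u\ne0$, define $S'_u$ and $R'_u$ like $S_u$ and $R_u$, using only lengths $n\le|u|/4$. They depend only on labels whose indices have the sign of $u$. Each differs from the original with probability at most $\sum_{n>|u|/4}64n^2Q^{-n}$.

For $k>r$, consider the variables $(V,S,W,R,U,\zeta,b,\chi,\chi')_u$ on the half-lines $u\le-k+r$ and $u\ge k-r$. They determine the observations at times $t\le-k$ and $t\ge k$, respectively. If we use the primed flags, also in the definition of $b$, the two families become independent. They change only on an event whose probability $\pi_k$ is exponentially small in $k$. Hence $\beta(2k)\le3\pi_k$.

*Property (P3).* The pair $(X_{t-1},Y_{t-1})$ determines $\xi_u$ for $t-1-r\le u<t$. It also determines the coordinatewise products $\kappa_ub_u$ for $t\le u<t+r$. These products all equal the corresponding $\xi_u$, except with probability at most $r^2\gamma+2rP(S_0=0)$. For $h<H$, define $\psi_h$ by substituting them for the unknown digits in $\tilde X_{t+h}$. By (A.5), the $L^2$ error is at most $\varepsilon/2+O(\delta)$.

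*Property (P4).* The past $(X_s)_{s<t}$ is measurable with respect to

$$\mathcal F=\sigma(\omega_s,\ s<t)\vee\sigma(V,K,G,\chi).$$

The second $\sigma$-field is independent of $\omega$. So $X^0_{t+h}$ is at distance $\Delta_h$ from $L^2(\mathcal F)$, and (P2) gives (P4).

*The three cases.* If $e\notin[(1-3\eta)v,(1+3\eta)v]$, then every number in $[(1-\eta)e,(1+\eta)e]$ is at distance at least $\eta v$ from $v$.

In case (a), each threshold $e\,\mathrm{sd}(Y_{j,0})$ is therefore at distance at least $\min(\eta\min D_Y,\ \delta^{3/2}/2)$ from $D_Y\cup\{0\}$. For small $\delta$ this exceeds $2C\delta^2$, which proves (a).

In case (b), we have $e\notin\Gamma_X$ and $e\ge\frac12\min D_Y$. The thresholds for $X$ thus stay away from $D_X\cup\{0\}$ by a positive amount that does not depend on $\delta$ or $e$. For small $\delta$ this exceeds $2C\delta$. So $A$ and $A^+$ depend only on $\tilde X$, which is a function of $\xi$.

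In case (c), all thresholds are below $\delta/2$. Then $X_{i,t}$ and $X_{i,s}$ are close exactly when $\mathsf x_t=\mathsf x_s$ and $\delta^3|\chi_{i,t}-\chi_{i,s}|$ is below the threshold. The windows of the components have union $[-l_x,m_x-1]$ for $A^+$, and $[-l_x,-1]$ for $A$. This gives the stated forms.

Likewise, closeness of $Y_{j,t}$ and $Y_{j,s}$ forces $\mathsf y_t=\mathsf y_s$. Since $\lambda$ is linear, the remaining condition involves only $\chi'$ and differences of signals. ∎

### A4: Proofs of the theorems

**Proof of Theorem 3.1.** Use (A.6) with the link of Lemma A1. We show that $B(0,l)$ is independent of $A^+(0,l)$. The argument for $A(0,l)$ is the same.

In case (a) of Lemma A5, $B$ is determined by $(W,\zeta)$, which is independent of $X$.

In case (b), $A^+$ is determined by $\xi$, which is independent of $Y$ by (A.3).

In case (c), condition on $(\chi,\chi')$ and apply Lemma A3. Its intervals both contain $-1$, so their union is an interval. The two events are conditionally independent, and their conditional probabilities are functions of $\chi$ and of $\chi'$, respectively. Hence they are independent.

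It remains to check positivity. With positive probability, $V$ and $U$ are constant and $\chi$ is nearly constant on any given long interval. Then $S=0$ there, and $A^+$ occurs. In the same way, using $W,\zeta,b,\chi'$ and (A.3), we get $P(B)>0$. This proves (2). ∎

**Proof of Theorem 3.2.** Use Section A2 with $d=1$ and the link of Lemma A1. Let $\phi$ and $\phi'$ be injective maps into vectors of signs, where no coordinate of $\phi'$ is constant on the support of $(W_0,R_0)$. Put

$$X_t=\kappa_t\xi_t\,\big(1,\ \phi(\kappa_t,G_t,V_t,S_t)\big),\qquad Y_t=\big(b_{t+1},\ \phi'(W_{t+1},R_{t+1})\big).$$

The sign $\xi_t$ is independent of all the other variables that define $X$. So $E(X_t\mid X_s,\ s<t)=0$, and every component of $X$ has standard deviation one. The components of $Y$ have standard deviations in $(0,1]$. For large $q$ and $Q$,

$$P(X_{1,t}\ne Y_{1,t-1})\le1/q+2P(S_0=0)<\varepsilon.$$

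Mixing and positivity follow as before.

If $e>2$, then $A$ and $A^+$ are certain and (2) holds. If $e\le2$, closeness means equality in every component. The vector $X_t$ is in one-to-one correspondence with $(U_t,V_t,S_t)$, and $Y_t$ with $(b,W,R)_{t+1}$. Since the lengths are common to the components, Lemma A3 applies with $J=[1-l_y,0]$. We take $I=I'=[-l_x,m_x-1]$ for $A^+$, and $I=I'=[-l_x,-1]$ for $A$. ∎

**Proof of Theorem 4.1.** Use (A.6) with the link $\mu$ of Lemma A2, and define $Y^*$ by the same formula with $b^*$ in place of $b$. By (A.3), $(\xi,Y)$ and $(\xi,Y^*)$ have the same law. In particular, $Y$ and $Y^*$ have the same thresholds. The proofs of (P1), (P2) and cases (a)–(c) apply equally to $(X,Y^*)$. This gives part 1.

The signal $b^*_u$ is a function of $(K_u,S_u,R_u,\rho_u)$, and $X_t$ determines $(K_u,S_u)$ for $|u-t|\le r$. Thus $Y^*_t=\Psi(X_t,Z_t)$ for a fixed function $\Psi$, where

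$$Z_t=(\mathsf y_t,\ \rho_{t-r},\dots,\rho_{t+r},\ \chi'_t).$$

The whole sequence $Z$ is independent of $X$. Given $X$ on any set of times, the values of $Y^*$ on that set are therefore independent of the rest of $X$. This gives part 2.

For part 3, in case (a) the indicators are identical for the two pairs. In case (b) they are the same function of $(\xi,Y)$ and of $(\xi,Y^*)$, which have the same law.

In case (c), by inclusion–exclusion it suffices to compare intersections of the nine events. The events $A_{ij}$ and $A^+_{ij}$ in such an intersection contribute an event determined by $\chi$ and an event $\mathcal A$ as in Lemma A4, with

$$I_*=[-l_x-r,\ r-1],\qquad I=[-l_x-r,\ 2r-1].$$

Here we used $m_x\le H\le r$, and $|I|=l_x+3r\le2|I_*|$. The events $B_{ij}$ are determined by $(W,\zeta,b,\chi')$, with $b^*$ in place of $b$ for the second pair. Since $(\chi,\chi')$ is independent of everything else, Lemma A4 shows that the probabilities agree. ∎

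### A5: Proofs of the propositions

For a finite-valued series and small $e$, closeness means equality. By mixing, windows placed at $l,2l,\dots,kl$ converge in law to independent copies as $l\to\infty$. Let $p(x,y,z)$ be the joint mass function of the lead vector of $X$, the lag vector of $Y$ and the lag vector of $X$. We use the same letter for its marginals.

**Proof of Proposition 3.1.** The functional relation gives $C_1=C_2$, and $C_2>0$ for large $l$. So (1) gives $C_3=C_4$. In the limit, $\sum_{x,z}p(x,z)^2=\sum_zp(z)^2$. This forces each $z$ of positive probability to occur with only one $x$. ∎

**Proof of Proposition 4.1.** Put $t_i=il$ and $F=A^+_{12}\cap A_{13}\cap A_{14}$. As $l\to\infty$,

$$P(F\cap B_{12})-2P(F\cap B_{13})+P(F\cap B_{34})\longrightarrow\sum_{x,y,z}\{p(x,y,z)p(z)-p(x,z)p(y,z)\}^2.$$

The limit is zero exactly under the stated conditional independence. ∎
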